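# Optimal rates of convergence for constraint decomposition methods with subproblems of a given size

Claude

*Autonomous unpublished manuscript*

**Summary.** The obstacle problem for the Laplacian on the unit cube of $\mathbb R^d$, $d\ge2$, is discretized by linear elements on a uniform mesh with about $N$ unknowns. We consider methods that make feasible, energy minimizing corrections in subspaces fixed before the load is known. Each subspace is a sum of disjointly supported blocks of dimension at most $k$, and is otherwise arbitrary. The least number of parallel rounds that halves the energy error for all data is shown to be of exact order $(\log 2N/\log 2k)^3$ for $d=2$ and $(N/k)^{2(d-2)/d^2}$ for $d\ge3$. In three dimensions this is $(N/k)^{2/9}$, so no such method is scalable. Tai's constraint decomposition algorithms attain the bound with suitable decompositions. We also find the optimal rate of two-level methods with generous overlap among all coarse spaces of a given dimension. In two dimensions the constructions use a new nonlinear interpolation operator.

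*Mathematics Subject Classification:* 65N55, 65K15, 65Y05, 65Y20

## 1 Introduction

This work determines how fast the constraint decomposition algorithms of Tai [19] can be made for the obstacle problem when only the size of the subproblems is prescribed. The subspaces, the splitting of the constraint and the interpolation operators may all be chosen freely.

Multigrid methods with feasible iterates were developed by Mandel [15] and Kornhuber [11]; see [9] for a survey. Global convergence rates for two-level and multilevel methods were proved in [19] and, for related algorithms, in [1,2,3]. These estimates use an interpolation operator defined by local minima. With coarse and fine mesh sizes $H$ and $h$, it costs a factor $\log(H/h)$ in two dimensions and $H/h$ in three. Tai observed that the same factors occur for linear problems with jumping coefficients, and suggested that other interpolation operators would improve the rates. For jumping coefficients, the factor $H/h$ can indeed be reduced to a power of $\log(H/h)$ by changing the coarse space [8].

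Lower bounds are known for particular decompositions, see [6] for linear problems. The work closest to ours is that of Park [17], who determined sharp contraction factors for multigrid methods for obstacle problems. In three dimensions their distance from one is of order $h^{2/3}$ for monotone multigrid and of order $h$ for the decomposition of [19]. These estimates concern the standard multigrid subspaces, and leave open what other subspaces can achieve.

We treat the Laplacian on a uniform mesh of the unit cube, with $N=h^{-d}$. The cost of a method is its number of rounds. A round takes a convex combination of feasible corrections with sufficient energy decrease, each from a sum of disjointly supported blocks; see Sect. 2. The contributions are as follows.

- Suppose that the blocks have dimension at most $k$, where $1\le k\le N$, and that the subspaces and weights are fixed before the load. Then halving the energy error takes at least $c\,\Theta$ rounds in the worst case, where
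$$
\Theta=\begin{cases}(\log 2N/\log 2k)^3,& d=2,\\ (N/k)^{2(d-2)/d^2},& d\ge3.\end{cases}\tag{1}
$$
Nothing is assumed about the shape of the supports or the functions in the blocks.
- For every $k$ we construct a constraint decomposition for which both algorithms of [19] need only $C\Theta$ rounds. For $d=2$ and $k=1$, Tai's multigrid estimate is thus already optimal. For $d=3$ and $k=1$, we have $\Theta=h^{-2/3}$, so Park's exponent for monotone multigrid cannot be improved by any such decomposition.
- For two-level methods with generous overlap, we find the best rate obtainable from a fixed coarse space with $\nu$ unknowns per subdomain. If $\nu$ is bounded, no coarse space improves the order of the better of Tai's one-level and two-level estimates. Here the analogy with jumping coefficients fails. For $d=2$, a new interpolation operator removes the logarithm when $\nu$ is a fixed positive power of $H/h$.
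- For $d\ge3$, selecting the blocks adaptively from a fixed list of $M$ candidates gains at most a factor $C(\log 2M)^{2/d}$.

The difficult problems have sparse contact points of small total capacity. Such configurations are classical in homogenization [7], and the effect of unresolved Dirichlet sets on the standard multilevel decomposition was studied in [12]. To handle arbitrary subspaces, we choose the points at random. The resulting sampling error is controlled by the eigenvalue inequality of Li and Yau [13].

The problem and the algorithms are described in Sect. 2. General upper and lower estimates are proved in Sect. 3. Section 4 contains the interpolation operator and the estimates for random contact points. They are applied in Sect. 5, first to two-level methods and then to general decompositions.

## 2 The obstacle problem and the algorithms

### 2.1 The discrete problem

Let $\Omega=(0,1)^d$, $d\ge2$, and let $h=2^{-L}$, $L\ge1$. An integer power of $2$ is called dyadic. For dyadic $H$, let $\mathcal T_H$ be the Kuhn triangulation with vertices $H\mathbb Z^d$, in which each cube is cut into $d!$ simplices along its main diagonal. These meshes are nested. Let $S_H\subset H_0^1(\Omega)$ be the piecewise linear space, with $S_H=\{0\}$ for $H\ge1$. Functions are extended by zero outside $\Omega$.

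Put $a(v,w)=\int_\Omega\nabla v\cdot\nabla w$ and $\|v\|^2=a(v,v)$. The $L^2$ norm is $\|\cdot\|_0$, and $\|v\|_0\le\|v\|$. For a linear functional $f$ on $S_h$, called the load, we consider
$$
\min_{v\in K}F(v),\qquad F(v)=\tfrac12\|v\|^2-f(v),\qquad K=\{v\in S_h:\ v\ge0\}.\tag{2}
$$
Any obstacle in $S_h$ is reduced to zero by a translation. The solution is $u^*$, and the energy error is $\mathcal E(u)=F(u)-F(u^*)$. The positive constants $c$ and $C$ depend only on $d$.

### 2.2 Conditions on the decomposition

For a subspace $W\subset S_h$, let $D(W)$ be the open set of points at which some function of $W$ is nonzero. A subspace $U$ has *block size* $k$ if
$$
U=\sum_l W_l,\qquad \dim W_l\le k,\qquad D(W_l)\cap D(W_{l'})=\emptyset\quad(l\ne l').\tag{3}
$$
Examples are one colour of subdomains with at most $k$ unknowns each, one colour of nodal functions on a multigrid level, and any coarse space of dimension at most $k$.

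Following [19], a *constraint decomposition* consists of subspaces $V_i\subset S_h$, closed convex sets $K_i\subset V_i$ and maps $R_i:K\to K_i$, $1\le i\le m$, such that $K=\sum_iK_i$ and $u=\sum_iR_iu$. A subspace may occur several times.

Our upper estimates use two conditions, required for all $u,v\in K$. The first is from [19]:
$$
\sum_{i=1}^m\|R_iu-R_iv\|^2\le C_1^2\|u-v\|^2.\tag{4}
$$
The second replaces the strengthened Cauchy–Schwarz inequality used there. For some numbers $0=\beta_0\le\beta_1\le\dots\le\beta_m=1$,
$$
\sum_{i=1}^m\Big\|\sum_{l\le i}(R_lu-R_lv)-\beta_i(u-v)\Big\|^2\le C_3^2\|u-v\|^2.\tag{5}
$$
Taking $\beta_i=0$ for $i<m$ shows that (4) implies (5) with $C_3=mC_1$. The lower estimates need neither condition.

### 2.3 The algorithms

The algorithms of [19] map $u\in K$ to a new iterate $w\in K$.

**Algorithm 1.** Let $0<\alpha\le1/m$. For all $i$ in parallel, let $e_i$ minimize $F(u+e)$ over $e\in K_i-R_iu$. Set $w=u+\alpha\sum_ie_i$.

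**Algorithm 2.** Let $0<\alpha\le1$ and $w_0=u$. For $i=1,\dots,m$, let $e_i$ minimize $F(w_{i-1}+e)$ over $e\in K_i-R_iu$, and put $w_i=w_{i-1}+\alpha e_i$. Set $w=w_m$.

The lower estimates apply to a larger class. A *correction method* produces iterates by *rounds*
$$
u^n=u^{n-1}+\sum_i\alpha_{n,i}e_{n,i},\qquad \alpha_{n,i}\ge0,\qquad\sum_i\alpha_{n,i}\le1.\tag{6}
$$
The sum is finite, $e_{n,i}$ belongs to a subspace $U_{n,i}\subset S_h$, and
$$
u^{n-1}+e_{n,i}\in K,\qquad F(u^{n-1}+e_{n,i})\le F(u^{n-1})-\tfrac12\|e_{n,i}\|^2.\tag{7}
$$
Because of the identity
$$
F(u)-F(u+e)=-\langle F'(u+e),e\rangle+\tfrac12\|e\|^2,\tag{8}
$$
condition (7) holds whenever $F$ is minimized over a closed convex set of feasible corrections containing zero.

An iteration of Algorithm 1 is therefore one round, and an iteration of Algorithm 2 is $m$ rounds. Schwarz methods that impose the global obstacle in each subproblem are also correction methods, provided the weights satisfy (6). So is standard monotone multigrid.

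## 3 Upper and lower estimates for the algorithms

The first part of the following theorem is proved by a standard argument, cf. [16].

**Theorem 1.** *Under (4), Algorithm 1 with $\alpha=1/m$ satisfies*
$$
\mathcal E(w)\le\Big(1-\frac1{m(1+C_1^2)}\Big)\mathcal E(u).
$$
*Under (5), Algorithm 2 with $\alpha=1$ satisfies*
$$
\mathcal E(w)\le\Big(1-\frac1{1+2m+2C_3^2}\Big)\mathcal E(u).
$$

*Proof.* Put $y=u^*-u$ and $y_i=R_iu^*-R_iu$. Then $\mu y_i\in K_i-R_iu$ for $0\le\mu\le1$, and
$$
-\langle F'(u),y\rangle=\mathcal E(u)+\tfrac12\|y\|^2.\tag{9}
$$
For Algorithm 1, take $\mu=1/(1+C_1^2)$. Convexity, (4) and (9) give
$$
F(w)\le\frac1m\sum_iF(u+\mu y_i)\le F(u)+\frac\mu m\Big(\langle F'(u),y\rangle+\frac{\mu C_1^2}2\|y\|^2\Big)\le F(u)-\frac\mu m\mathcal E(u).
$$

For Algorithm 2, put $\Delta=F(u)-F(w)$. Optimality gives $\langle F'(w_i),\mu y_i-e_i\rangle\ge0$. Summing (8), we obtain
$$
\Delta\ge-\mu\sum_i\langle F'(w_i),y_i\rangle+\tfrac12\sum_i\|e_i\|^2.\tag{10}
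$$
The case $\mu=0$ shows that $\|w_i-u\|^2\le2m\Delta$. Hence, by (9),
$$
-\langle F'(w_i),y\rangle=\mathcal E(u)+\tfrac12\|y\|^2-a(w_i-u,y)\ge\mathcal E(u)+\tfrac14\|y\|^2-2m\Delta.
$$
Let $r_i=\sum_{l\le i}y_l-\beta_iy$. Then $r_0=r_m=0$ and $y_i=(\beta_i-\beta_{i-1})y+r_i-r_{i-1}$. Summation by parts and (5) yield
$$
-\mu\sum_{i=1}^m\langle F'(w_i),r_i-r_{i-1}\rangle=\mu\sum_{i=1}^{m-1}a(e_{i+1},r_i)\ge-\tfrac12\sum_i\|e_i\|^2-\tfrac12\mu^2C_3^2\|y\|^2.
$$
Inserting both estimates in (10), we find
$$
(1+2m\mu)\Delta\ge\mu\,\mathcal E(u)+\tfrac\mu4(1-2\mu C_3^2)\|y\|^2.
$$
The choice $\mu=1/(1+2C_3^2)$ finishes the proof. □

For the lower estimate, let $\ell$ be a linear functional on $S_h$ with dual norm $\|\ell\|_*$, and let $Z\subset h\mathbb Z^d$ be finite. For a subspace $U$, let $\tau(U)$ be the smallest $\tau\ge0$ such that
$$
|\ell(v)|\le\sqrt\tau\,\|v\|+\sum_{z\in Z}|v(z)|\qquad\forall v\in U.\tag{11}
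$$
This number does not increase when $Z$ is enlarged. Functions with disjoint supports are $a$-orthogonal, so for a sum as in (3) the Cauchy–Schwarz inequality gives
$$
\tau(U)\le\sum_l\tau(W_l).\tag{12}
$$

**Theorem 2.** *Suppose that some nonzero $g\in K$ vanishes on $Z$ and satisfies $\ell(g)\ge\sqrt G\,\|g\|$, where $G>0$. For $\varepsilon>0$, take the load*
$$
f(v)=\ell(v)-\varepsilon^{-1}\|\ell\|_*^2\sum_{z\in Z}v(z).
$$
*Then $\mathcal E(0)>0$, and every correction method started at $u^0=0$ satisfies*
$$
\frac{\mathcal E(u^T)}{\mathcal E(0)}\ge1-\frac4G\Big(\sum_{n=1}^T\sum_i\alpha_{n,i}\,\tau(U_{n,i})+T\varepsilon\Big).
$$

*Proof.* Minimizing $F$ over the positive multiples of $g$ gives $\mathcal E(0)\ge G/2$. By (6), (7) and convexity, the iterates belong to $K$, their energies do not increase, and
$$
\Delta:=-F(u^T)\ge\tfrac12\sum_{n,i}\alpha_{n,i}\|e_{n,i}\|^2.
$$
If $v\in K$ and $F(v)\le0$, then
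$$
\varepsilon^{-1}\|\ell\|_*^2\sum_{z\in Z}v(z)\le\ell(v)-\tfrac12\|v\|^2\le\tfrac12\|\ell\|_*^2.
$$
This applies to both $u^{n-1}$ and $u^{n-1}+e_{n,i}$, so $\sum_{z\in Z}|e_{n,i}(z)|\le\varepsilon$. Using $u^T\ge0$ and (11), we get
$$
\begin{aligned}
\Delta\le\ell(u^T)&\le\sum_{n,i}\alpha_{n,i}\Big(\tau(U_{n,i})+\tfrac14\|e_{n,i}\|^2+\varepsilon\Big)\\
&\le\sum_{n,i}\alpha_{n,i}\tau(U_{n,i})+\tfrac12\Delta+T\varepsilon.
\end{aligned}
$$
Since $\mathcal E(u^T)=\mathcal E(0)-\Delta$, the result follows. □

## 4 Averaged interpolation operators and random contact points

On the Kuhn mesh, every $v\in S_H$ satisfies
$$
\int_\Omega v=H^d\sum_xv(x),\qquad\|v\|^2=H^{d-2}\sum_{x\sim x'}(v(x)-v(x'))^2.\tag{13}
$$
The sums run over the points and the nearest neighbour pairs of $H\mathbb Z^d$. Moreover, $H^d\sum_xv(x)^2$ is equivalent to $\|v\|_0^2$. For any finitely supported function on $h\mathbb Z^d$, we define $\|v\|$ by (13) with $H=h$, and we put $\|v\|_h^2=h^d\sum_xv(x)^2$. For $H\ge h$, let
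$$
\Lambda_H=1+\log(H/h)\quad(d=2),\qquad\Lambda_H=(H/h)^{d-2}\quad(d\ge3).
$$

Let $\phi_x$ be the nodal basis functions of $S_H$, with supports $\omega_x$. Tai's operator is
$$
I_H^\ominus v=\sum_x\Big(\min_{\omega_x}v\Big)\phi_x,
$$
which is zero for $H\ge1$. As observed in [19],
$$
0\le I_{2H}^\ominus v\le I_H^\ominus v\le v\qquad\forall v\in K.\tag{14}
$$
The outer inequalities follow from $\phi_x\ge0$ and $\sum_x\phi_x\le1$. The middle one holds because, if a basis function of $S_{2H}$ is positive at a node of $\mathcal T_H$, its support contains the $\mathcal T_H$-patch of that node.

We average this operator over $p$ consecutive scales. For dyadic $s\ge h$ and an integer $p\ge1$, define
$$
I_{s,p}v=\frac1p\sum_{i=0}^{p-1}I^\ominus_{2^is}v\in S_s.
$$
Then $0\le I_{s,p}v\le v$ for $v\in K$. The case $p=1$ of the next theorem is [19, Theorem 2]. In two dimensions, averaging divides the logarithm in the squared stability constant by $p$.

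**Theorem 3.** *Let $H=2^{p-1}s$. For all $u,v\in K$,*
$$
\|I_{s,p}u-I_{s,p}v\|+H^{-1}\|I_{s,p}u-I_{s,p}v-(u-v)\|_0\le C\Big(1+\frac{\Lambda_H}p\Big)^{1/2}\|u-v\|.
$$

*Proof.* Put $y=u-v$. We first show, as in [19], that for every dyadic $r\ge h$,
$$
\|I_r^\ominus u-I_r^\ominus v-y\|_0\le Cr\Lambda_r^{1/2}\|y\|.\tag{15}
$$
For $r\ge1$ this follows from $\|y\|_0\le\|y\|$. For $r<1$, we may include the boundary nodes in the definition of $I_r^\ominus$, since the minima there are zero.

Let $Q$ be a mesh cube of side $r$, and let $\tilde Q$ be the concentric cube of side $3r$. At the vertices of $Q$, and hence on $Q$, the function $I_r^\ominus u-I_r^\ominus v$ lies between $\min_{\tilde Q}y$ and $\max_{\tilde Q}y$. Furthermore,
$$
\Big(\max_{\tilde Q}y-\min_{\tilde Q}y\Big)^2\le C\Lambda_r\,r^{2-d}\int_{\tilde Q}|\nabla y|^2.
$$
For $d=2$ this is the discrete Sobolev inequality [5, Lemma 2.3] combined with Poincaré's inequality. For $d\ge3$ it follows from the inverse inequality between $L^\infty$ and $L^{2d/(d-2)}$ and the Sobolev–Poincaré inequality. Integrating over $Q$ and summing proves (15).

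Now let $r_i=2^is$. We use two standard facts. First, there are $y_i\in S_{r_i}$ with
$$
\|y_i\|+r_i^{-1}\|y-y_i\|_0\le C\|y\|,
$$
see [18]. Second, arbitrary functions $z_i\in S_{r_i}$ satisfy
$$
\Big\|\sum_iz_i\Big\|^2\le C\sum_ir_i^{-2}\|z_i\|_0^2,
$$
with $C$ independent of the number of levels, see [4,20].

Take $z_i=I_{r_i}^\ominus u-I_{r_i}^\ominus v-y_i$. By (15), $\|\sum_iz_i\|^2\le Cp\Lambda_H\|y\|^2$. Since
$$
I_{s,p}u-I_{s,p}v=\frac1p\sum_i(y_i+z_i),
$$
the energy estimate follows. The $L^2$ estimate follows by averaging (15), because $\sum_ir_i\le2H$. □

We turn to the tools for the lower bounds. The Dirichlet eigenvalues of any bounded open set $D$ satisfy $\lambda_i(D)\ge c(i/|D|)^{2/d}$, see [13] and [14, Theorem 12.3]. A subspace $W\subset S_h$ is contained in $H_0^1(D)$ for $D=D(W)$. Diagonalizing the $L^2$ product on $W$ and using the min-max principle, we obtain an $a$-orthonormal basis $\{\varphi_i\}$ of $W$ with
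$$
\|\varphi_i\|_h^2\le C(|D|/i)^{2/d},\qquad1\le i\le\dim W.\tag{16}
$$

Let $\sigma\in[h,1]$ be dyadic. Divide $[0,1)^d$ into half-open cubes $Q$ of side $\sigma$, and choose one point $z_Q\in Q\cap h\mathbb Z^d$ in each, uniformly and independently. We call the resulting set a *$\sigma$-sample*. This is the stratified sampling used in Monte Carlo quadrature [10].

**Lemma 1.** *Let $\ell(v)=\int_\Omega v$ and let $Z$ be a $\sigma$-sample. For any subspace $W\subset S_h$, with $D=D(W)$,*
$$
\tau(W)\le C|D|^{1+2/d},\qquad\mathbb E\,\tau(W)\le C\sigma^d\sum_{i=1}^{\dim W}\min\{\sigma^2,(|D|/i)^{2/d}\}.
$$

*Proof.* The first bound follows from $|\ell(v)|\le|D|^{1/2}\lambda_1(D)^{-1/2}\|v\|$.

For the second, let $\xi(v)=\ell(v)-\sigma^d\sum_Qv(z_Q)$ be the quadrature error. Since $\sigma\le1$, definition (11) gives $\tau(W)\le\sum_i\xi(\varphi_i)^2$. By (13), $\xi(v)$ has mean zero. Let $\bar v_Q$ be the mean of $v$ over the lattice points of $Q$. Independence and Poincaré's inequality give
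$$
\mathbb E\,\xi(v)^2=\sigma^dh^d\sum_Q\sum_{x\in Q\cap h\mathbb Z^d}(v(x)-\bar v_Q)^2\le C\sigma^d\min\{\sigma^2\|v\|^2,\|v\|_h^2\}.
$$
It remains to apply (16). □

To construct the function $g$ of Theorem 2 in the plane, we use the following estimate. Let $\eta$ be a function on $h\mathbb Z^2$ that depends only on $|x|_\infty$, is constant for $|x|_\infty\le h$, and vanishes for $|x|_\infty\ge\rho\ge h$. If $\eta$ has Lipschitz constant $A$ as a function of $\log|x|_\infty$, then
$$
\|\eta\|^2\le CA^2(1+\log(\rho/h)).\tag{17}
$$
Indeed, $4(2i+1)$ neighbour pairs join $|x|_\infty=ih$ to $|x|_\infty=(i+1)h$. For $i\ge1$, the difference across each is at most $A/i$.

**Lemma 2.** *Let $9\cdot2^{d+1}h\le\sigma\le1$, where $\sigma$ need not be dyadic. If $Z\subset h\mathbb Z^d$ has at most $\sigma^{-d}$ points, then some $g\in K$ vanishes on $Z$ and satisfies*
$$
\int_\Omega g\ge c,\qquad\|g\|^2\le C\Big(1+\frac1{\sigma^2\Lambda_\sigma}\Big).
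$$

*Proof.* For $d\ge3$, let $\eta$ be one at the origin and zero at all other lattice points. For $d=2$, let $\rho=\sqrt{\sigma h}$. Let $\eta$ be one for $|x|_\infty\le h$, zero for $|x|_\infty\ge\rho$, and affine in $\log|x|_\infty$ in between. In both cases, by (13) and (17),
$$
\|\eta\|^2\le C\sigma^{d-2}/\Lambda_\sigma,\qquad(h/\sigma)^d\,\#\{\eta\ne0\}\le9h/\sigma.
$$
Let $g_0$ be the nodal basis function of $S_{1/2}$, and give $g$ the nodal values
$$
g(x)=\max\Big\{0,\ g_0(x)-\max_{z\in Z}\eta(x-z)\Big\}.
$$
Then $g\in K$ and $g=0$ on $Z$. By (13), $\|g\|^2\le2\|g_0\|^2+2\sigma^{-d}\|\eta\|^2$ and $\int_\Omega g\ge2^{-d}-9h/\sigma\ge2^{-d-1}$. □

For $d\ge3$ and small $h$, we may take $\sigma=h^{1-2/d}$, for which $\sigma^2\Lambda_\sigma=1$. Thus, with $\ell(v)=\int_\Omega v$,
$$
\text{Theorem 2 applies with }G=c\text{ whenever }\#Z\le h^{2-d}.\tag{18}
$$

## 5 Optimal decompositions of $S_h$ and $K$

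### 5.1 Overlapping blocks on one level

Let $s\ge h$ be dyadic and let $H=bs$, where $b\ge1$ is an integer. For $q\in\mathbb Z^d$, put $B_q=Hq+(-H,H)^d$. The colour of $B_q$ is $\kappa=q\bmod2\in\{0,1\}^d$, and cubes of the same colour are disjoint. Let $U_\kappa(s,H)$ be the span of the nodal basis functions of $S_s$ whose nodes lie in cubes of colour $\kappa$. It has block size $(2b-1)^d$.

The functions
$$
\theta_\kappa(x)=\sum_{q\equiv\kappa}\ \prod_{i=1}^d\max\{0,1-|x_i/H-q_i|\}
$$
form a partition of unity. For $v\in S_s$, let $\Pi_\kappa v\in U_\kappa(s,H)$ be the nodal interpolant of $\theta_\kappa v$. The maps $\Pi_\kappa$ are linear, preserve nonnegativity, and sum to the identity. Since $0\le\theta_\kappa\le1$ and $\theta_\kappa$ changes by at most $s/H$ between neighbouring nodes, (13) gives
$$
\|\Pi_\kappa v\|\le C(\|v\|+H^{-1}\|v\|_0).\tag{19}
$$

In all constructions below we take $K_i=V_i\cap K$. Minimization over such a set splits into independent obstacle problems, one for each block.

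### 5.2 Two-level methods with an arbitrary coarse space

Fix a dyadic $H\in[h,1/2]$ and a number $\nu$ with $1\le\nu\le(H/h)^d$. The subdomain spaces are the $U_\kappa(h,H)$. Define
$$
\Gamma=\min\{H^{-2},\Xi\},\qquad
\Xi=\begin{cases}\Lambda_H/\log2\nu,&d=2,\\ \big(H/(h\nu^{1/d})\big)^{d-2},&d\ge3.\end{cases}
$$

**Theorem 4.** *(a) For every subspace $V_0\subset S_h$ with $\dim V_0\le\nu H^{-d}$, there is a load with $\mathcal E(0)>0$ and the following property. Every correction method that starts at zero and uses only $V_0$ and the spaces $U_\kappa(h,H)$ satisfies*
$$
\mathcal E(u^T)\ge(1-CT/\Gamma)\,\mathcal E(0)\qquad\forall T\ge1.
$$
*(b) For some such $V_0$, these spaces carry a constraint decomposition for which Algorithm 1 with $\alpha=1/m$ and Algorithm 2 with $\alpha=1$ satisfy $\mathcal E(w)\le(1-c/\Gamma)\mathcal E(u)$ for all loads and all $u\in K$.*

*Proof.* (a) We may assume that $H/h$ is large. Otherwise $\Gamma\le C$, and the claim holds for any load with $u^*\ne0$ after enlarging the constant.

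Let $\ell(v)=\int_\Omega v$ and let $Z$ be a $\sigma$-sample. By (12) and the first bound of Lemma 1, $\tau(U_\kappa(h,H))\le CH^2$.

For $d\ge3$, take the smallest dyadic $\sigma\ge h^{1-2/d}$. Then $G=c$ by (18), and Lemma 1 gives
$$
\mathbb E\,\tau(V_0)\le Ch^{d-2}(\nu H^{-d})^{1-2/d}=C/\Xi.
$$

For $d=2$, take the largest dyadic $\sigma\le\min\{H,\Lambda_H^{-1/2}\}$. Since $\sigma\ge\frac12H\Lambda_H^{-1/2}$ and $H/h$ is large, we have $\sigma/h\ge(H/h)^{1/2}$. Lemma 2 therefore allows $G=c\sigma^2\Lambda_H$. By Lemma 1,
$$
\mathbb E\,\tau(V_0)\le C\sigma^2\sum_{i\le\nu H^{-2}}\min\{H^2,1/i\}\le C\sigma^2\log2\nu\le CG/\Xi.
$$
Also $H^2/G\le C\max\{\Lambda_H^{-1},H^2\}\le C/\Gamma$.

In both cases some sample gives $\tau(U)\le CG/\Gamma$ for all the spaces $U$ in use. Now apply Theorem 2 with $\varepsilon=G/\Gamma$.

(b) Let $s$ be the smallest dyadic number with $s\ge H\nu^{-1/d}$. Then $h\le s\le H$, and $V_0=S_s$ has dimension at most $\nu H^{-d}$. For $d\ge3$ take $p=1$. For $d=2$ take $p=1+\log_2(H/s)\ge c\log2\nu$. Put
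$$
R_0u=I_{s,p}u,\qquad R_\kappa u=\Pi_\kappa(u-R_0u).
$$
These functions are nonnegative and sum to $u$. Theorem 3 and (19) give $C_1^2\le C\Xi$. Taking $R_0=0$ instead gives $C_1^2\le CH^{-2}$. We use the better choice. Since $m=2^d+1$, $C_3=mC_1$ and $\Gamma\ge c$, Theorem 1 proves the claim. □

For example, let $d=2$ and take a coarse mesh of size about $\sqrt{hH}$. The rate is then independent of both $h$ and $H$.

### 5.3 Lower bounds for general decompositions

From now on $k$ is an integer with $1\le k\le N$, and $\Theta$ is given by (1).

**Theorem 5.** *Fix $T\ge1$, weights $\alpha_{n,i}$ as in (6), and subspaces $U_{n,i}$ of block size $k$, for $1\le n\le T$. There is a load with $\mathcal E(0)>0$ such that every correction method with these weights and subspaces, started at zero, satisfies*
$$
\mathcal E(u^T)\ge(1-CT/\Theta)\,\mathcal E(0).
$$

*Proof.* We may assume that $h$ is small, since otherwise $\Theta\le C$. We construct a random pair $(\ell,Z)$ to which Theorem 2 applies with a nonrandom $G$, and for which
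$$
\mathbb E\,\tau(W)\le C\,|D(W)|\,G/\Theta\qquad\text{whenever }\dim W\le k.\tag{20}
$$
This suffices. The supports of the blocks of $U_{n,i}$ have total measure at most one, so (12) gives
$$
\mathbb E\sum_{n,i}\alpha_{n,i}\tau(U_{n,i})\le CTG/\Theta.
$$
We choose an outcome for which the sum is at most its mean, and apply Theorem 2 with $\varepsilon=G/\Theta$.

*The case $d\ge3$.* Let $\ell(v)=\int_\Omega v$, and let $Z$ be a $\sigma$-sample for the smallest dyadic $\sigma\ge h^{1-2/d}$. By (18), $G=c$. With $D=D(W)$, Lemma 1 gives
$$
\mathbb E\,\tau(W)\le C\min\big\{|D|^{1+2/d},\ \sigma^dk^{1-2/d}|D|^{2/d}\big\}\le C|D|\big(\sigma^dk^{1-2/d}\big)^{2/d}.\tag{21}
$$
The last step takes the geometric mean with weights $1-2/d$ and $2/d$. Since $\sigma^d\le CN^{-(1-2/d)}$, this proves (20).

*The case $d=2$.* Here one contact point is enough. Choose $z$ uniformly from $h\mathbb Z^2\cap[\frac14,\frac34]^2$, which has at least $1/(4h^2)$ points, and let $Z=\{z\}$. Let $A_rv(x)$ be the mean of $v$ over the lattice points $x'$ with $|x'-x|_\infty\le r$. Define
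$$
\ell(v)=\frac1L\sum_rA_rv(z).
$$
Here and below, $r$ runs over the $L$ numbers $h,2h,\dots,\frac12$.

Let $g(z)=0$. At the other lattice points put
$$
g(x)=\frac1L\max\{0,\min\{t-2,L-t\}\},\qquad t=-\log_2|x-z|_\infty.
$$
Then $g\in K$, and $\|g\|^2\le C/L$ by (17). For $r=2^{-j}\ge2h$, at least half of the points averaged in $A_rg(z)$ have $j\le t\le j+1$. Thus, for $L\ge5$,
$$
\ell(g)\ge\frac1{2L^2}\sum_{j=2}^{L-1}\min\{j-2,L-1-j\}\ge c.
$$
We may therefore take $G=cL$.

Fix $W$ with $\dim W\le k$, put $\rho=|D(W)|^{1/2}$, and define
$$
Bv=\sum_{r>\rho}A_rv+\sum_{r\le\rho}(A_rv-v).
$$
Then $|\ell(v)|\le L^{-1}|Bv(z)|+|v(z)|$. For the basis in (16), it follows that
$$
\mathbb E\,\tau(W)\le L^{-2}\sum_i\mathbb E\,|B\varphi_i(z)|^2\le4L^{-2}\sum_i\|B\varphi_i\|_h^2.\tag{22}
$$

Every $v\in W$ satisfies
$$
\|A_rv\|_h\le\frac\rho{2r}\|v\|_h,\qquad\|A_rv-v\|_h\le2\min\{\|v\|_h,\ r\|v\|\}.\tag{23}
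$$
To see the first inequality, note that if $v$ is nonzero at a node, then $D(W)$ contains almost all of the patch of that node. Hence $h^2\#\{x:v(x)\ne0\}\le\rho^2$, and so $h^2\sum_x|v(x)|\le\rho\|v\|_h$. The convolution kernel of $A_r$ has $\|\cdot\|_h$-norm at most $1/(2r)$, and Young's inequality applies. For the second inequality, $A_r$ is an average of translations, each composed of at most $2r/h$ lattice steps. By (13), one step changes $v$ by at most $h\|v\|$ in the norm $\|\cdot\|_h$.

Split the sum defining $B$ at $r=\rho$ and at $r=\rho/\sqrt k$. The two outer parts are geometric series, and the middle part has at most $C\log2k$ terms. By (23),
$$
\|B\varphi_i\|_h\le C(\log2k)\|\varphi_i\|_h+C\rho/\sqrt k.
$$
By (16), $\sum_i\|\varphi_i\|_h^2\le C\rho^2\log2k$. Thus (22) gives
$$
\mathbb E\,\tau(W)\le C\rho^2L^{-2}(\log2k)^3.
$$
Since $G=cL$ and $N=4^L$, this is (20). □

Theorem 5 applies to Algorithms 1 and 2 for every choice of the sets $K_i$ and the maps $R_i$. Combined with Theorem 1, it also shows that every constraint decomposition with subspaces of block size $k$ has
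$$
m(1+C_1^2)\ge c\,\Theta.
$$

For $d\ge3$, most of the lower bound survives when the blocks are selected during the iteration.

**Theorem 6.** *Let $d\ge3$, and fix a list of $M$ subspaces of $S_h$ of dimension at most $k$. There is a load with $\mathcal E(0)>0$ such that*
$$
\mathcal E(u^T)\ge\big(1-CT(\log2M)^{2/d}/\Theta\big)\,\mathcal E(0)\qquad\forall T\ge1
$$
*for every correction method that starts at zero and whose subspaces are sums of disjointly supported members of the list. The selection and the weights may depend on the load and on the iterates.*

*Proof.* Put $r=\lceil\log_22M\rceil$. We may assume that $h$ is small and that $rh^{d-2}\le1$, since otherwise $\Theta\le Cr^{2/d}$.

Take the smallest dyadic $\sigma$ with $\sigma^d\ge rh^{d-2}$. Let $Z$ be the union of $r$ independent $\sigma$-samples, and let $\ell(v)=\int_\Omega v$. Then $\#Z\le h^{2-d}$, so (18) applies.

Fix a member $W$ of the list. By (21) and Markov's inequality, a single sample gives
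$$
\tau(W)\le C|D(W)|\,r^{2/d}/\Theta
$$
with probability at least $1/2$. Since $\tau$ does not increase when points are added, this bound fails for the union with probability at most $2^{-r}\le1/(2M)$. Hence some $Z$ satisfies it for the entire list. Now use (12) and Theorem 2 with $\varepsilon=1/\Theta$. □

### 5.4 Multilevel decompositions attaining the bound

**Theorem 7.** *For every $k$, there is a constraint decomposition with subspaces of block size $k$ and with $m\le C\Theta$ such that, for all loads and all $u\in K$,*
$$
\begin{aligned}
\mathcal E(w)&\le(1-c/\Theta)\,\mathcal E(u)&&\text{for Algorithm 1 with }\alpha=1/m,\\
\mathcal E(w)&\le(1-cm/\Theta)\,\mathcal E(u)&&\text{for Algorithm 2 with }\alpha=1.
\end{aligned}
$$
*In particular, both algorithms halve the energy error in at most $C\Theta$ rounds.*

*Proof.* By Theorem 1, it suffices to obtain
$$
m+C_1^2+C_3^2\le C\Theta/m.\tag{24}
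$$
Let $b$ be the largest integer with $(2b-1)^d\le k$, so that $k^{1/d}/3\le b\le k^{1/d}$.

Below we choose dyadic mesh sizes $h=h_0<\dots<h_J<1$ and maps $Q_j:K\to S_{h_j}$ with
$$
u=Q_0u\ge Q_1u\ge\dots\ge Q_Ju\ge0.
$$
Put $Q_{J+1}=0$ and $u_j=Q_ju-Q_{j+1}u$. Let $R_{j,\kappa}u=\Pi_\kappa u_j$, where $\Pi_\kappa$ is the map of Sect. 5.1 into $U_\kappa(h_j,bh_j)$. These spaces have block size $k$. The functions $R_{j,\kappa}u$ are nonnegative and sum to $u$.

*The case $d=2$.* Let $p=1+\lfloor\frac12\log_2b\rfloor$. Then $c\log2k\le p\le1+L/2$ and $2^{2p}\le4b$. Put
$$
J+1=\lceil L/p\rceil,\qquad h_j=2^{jp}h,\qquad Q_j=I_{h_j,p}\quad(1\le j\le J+1).
$$
The required ordering follows from (14), and $Q_{J+1}=0$ because $h_{J+1}\ge1$. Use each pair $(j,\kappa)$ once, in order of increasing $j$. Then $m=4(J+1)$ and $m^3\le C\Theta$.

Every scale $H$ occurring in these operators has $1+\Lambda_H/p\le Cm$. Theorem 3 therefore gives, for $0\le j\le J+1$,
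$$
\|Q_ju-Q_jv\|+(2^ph_j)^{-1}\|Q_ju-Q_jv-(u-v)\|_0\le C\sqrt m\,\|u-v\|.\tag{25}
$$
Since $2^ph_{j+1}\le4bh_j$, (19) and (25) imply
$$
\|R_{j,\kappa}u-R_{j,\kappa}v\|\le C\sqrt m\,\|u-v\|.
$$
Hence $C_1^2\le Cm^2$.

Each partial sum of the maps $R_{j,\kappa}$ equals $Q_0-Q_j$ for some $j$, plus at most four further terms. Taking $\beta_i=0$ for $i<m$ and using (25), we get $C_3^2\le Cm^2$. This proves (24).

*The case $d\ge3$.* Let $J$ be the largest integer with $8^J\le(N/k)^{2/d^2}$. Put
$$
h_j=8^jh,\qquad Q_j=I_{h_j}^\ominus\quad(1\le j\le J),\qquad\zeta=8^{(d-2)/2}>2.
$$
Then $h_J\le h^{1-2/d}<1$, and
$$
c\,\Theta\le\zeta^{2J}\le\Theta,\qquad(bh_J)^{-1}\le24(N/k)^{1/d-2/d^2}\le C\zeta^J.\tag{26}
$$
Theorem 3 with $p=1$ gives
$$
\|Q_ju-Q_jv\|+h_j^{-1}\|Q_ju-Q_jv-(u-v)\|_0\le C\zeta^j\|u-v\|,\qquad0\le j\le J.
$$
For $j<J$, this and (19) imply
$$
\|R_{j,\kappa}u-R_{j,\kappa}v\|\le C\zeta^j\|u-v\|.\tag{27}
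$$
For $j=J$ there is an additional term $C(bh_J)^{-1}\|u-v\|_0$. By (26), estimate (27) holds in this case too.

We now visit the coarser levels more often, as in a W-cycle. Use $2^j$ copies of the space with index $(j,\kappa)$, each with the map $2^{-j}R_{j,\kappa}$. Then $m=2^d(2^{J+1}-1)$, so $m^2\le C\zeta^{2J}\le C\Theta$. By (27),
$$
C_1^2\le C\sum_{j=0}^J2^{-j}\zeta^{2j}\le C\Theta/m.
$$

Assign the time $l2^{-j}$ to the $l$-th copy, $1\le l\le2^j$. Order all copies by time, breaking ties arbitrarily, and let $\beta_i$ be the time of the $i$-th entry. Among the first $i$ entries, the number of copies with index $(j,\kappa)$ differs from $2^j\beta_i$ by at most one. Therefore
$$
\Big\|\sum_{l\le i}(R_lu-R_lv)-\beta_i(u-v)\Big\|\le\sum_{j,\kappa}2^{-j}\|R_{j,\kappa}u-R_{j,\kappa}v\|\le C(\zeta/2)^J\|u-v\|,
$$
where we used $\zeta>2$. It follows that $C_3^2\le Cm4^{-J}\zeta^{2J}\le C\Theta/m$, which proves (24). □

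As an illustration, take $d=3$ and $k$ of order $N^{1/2}$. This is the size of both the coarse problem and the subdomain problems in the two-level method of [19] with $H$ of order $\sqrt h$. By Theorem 4, that method needs of order $N^{1/6}$ rounds in the worst case, even with the best coarse space of that dimension. Theorem 7 reduces the count to order $N^{1/9}$, and by Theorem 5 no fixed decomposition of this block size does better.

## 6 Conclusion

For problem (2), Theorems 5 and 7 determine, up to constants, the least number of rounds needed by a correction method with fixed weights and fixed subspaces of block size $k$. In two dimensions, subproblems of size $N^\theta$ give a mesh independent rate for any fixed $\theta\in(0,1]$. In three dimensions, of order $(N/k)^{2/9}$ rounds are necessary and sufficient. Decomposing the constraint costs nothing in order, since the optimum over this whole class is attained by a constraint decomposition.

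The lower bounds count rounds. They are not lower bounds for arithmetic work, because a round on a coarse level can be cheap. The proofs use the disjointness of supports in (3) and the conditions (6) and (7), so they do not cover momentum, Krylov acceleration or infeasible iterates. Methods that build their subspaces from the current contact set, such as truncated monotone multigrid [11], are restricted only by Theorem 6. In three dimensions, that theorem shows that a correction method of block size $k$ which halves the error in a bounded number of rounds must draw on $M$ different blocks with $\log 2M\ge c(N/k)^{1/3}$, where $c$ now also depends on that number of rounds.
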